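# A short proof of the minimax lower bound on Sobolev-Laguerre balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** Belomestny, Comte and Genon-Catalot (2017) showed that, from $n$ direct observations, the minimax squared $\mathbb L^2$-risk for densities in a Sobolev-Laguerre ball of integer order $s\ge1$ is at least of order $n^{-2s/(2s+1)}$. We give a short proof based on the Laguerre differential equation and elementary inequalities. It covers all real $s>0$, all positive radii and all $n\geq 1$.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. nonnegative random variables whose density $f$ is unknown. The aim is to estimate $f$ from the $X_i$'s or, in the multiplicative censoring model, from the products $Y_i=X_iU_i$. Here the $U_i$'s are i.i.d., independent of the $X_i$'s, with density $k(1-u)^{k-1}$ on $[0,1]$ for an integer $k\ge1$.

Belomestny *et al.* (2016) studied Laguerre projection estimators for these problems, and Comte and Genon-Catalot (2017) sharpened the risk bounds. For direct observations, the matching lower bound is Theorem 3.1 of Belomestny *et al.* (2017). It concerns integer regularities, and its proof takes the radius of the ball sufficiently large. Minimax rates for the derivatives of $f$ were later obtained by Comte *et al.* (2020).

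This note gives a simpler proof of that theorem, which needs neither restriction. Section 2 fixes the notation and recalls the upper bounds. Section 3 compares the two arguments and states the results, and Section 4 contains the proof. Section 5 is a complement which adapts it to the $Y_i$'s.

## 2. Laguerre basis and upper bounds

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$. For $j\ge0$, set

$$L_j(t)=\sum_{p=0}^j\binom jp\frac{(-t)^p}{p!},\qquad \varphi_j(x)=\sqrt2\,L_j(2x)e^{-x},\qquad a_j(h)=\int_0^{+\infty}h\varphi_j .$$

For $s>0$ and $D>0$, the Sobolev-Laguerre ball is

$$W^s(D)=\Big\{h\in\mathbb L^2(\mathbb R^+):\ |h|_s^2:=\sum_{j\ge0}j^sa_j^2(h)\le D\Big\}.$$

We use two classical facts (Szegő (1975), Section 5.1): the $\varphi_j$'s are orthonormal, and $tL_j''+(1-t)L_j'+jL_j=0$. With $t=2x$, the second one reads

$$\mathcal L\varphi_j=j\varphi_j,\qquad\text{where}\quad \mathcal Lh=\tfrac12\big[-(xh')'+(x-1)h\big].\tag{2.1}$$

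The following upper bounds are quoted for comparison only (see Section 2 of [3]). Let $f\in W^s(D)$ with $\mathbb E(X_1^{-1/2})<+\infty$. A projection estimator of suitable dimension, built from the $X_i$'s, has squared $\mathbb L^2$-risk $O(n^{-2s/(2s+1)})$. If moreover $k=1$ and $\mathbb E(X_1)<+\infty$, its analogue built from the $Y_i$'s has risk $O(n^{-2s/(2s+3)})$.

## 3. Lower bounds

### 3.1. What is simpler?

As in [3], we add small bumps with disjoint supports to a fixed density. The argument differs at three places.

*The fixed density.* In [3], it is piecewise polynomial, subject to sign, mass and derivative constraints, and its norm has to be bounded. We take $e^{-x}$. It is proportional to $\varphi_0$, so it contributes nothing to $|\cdot|_s$. This also removes the condition on $D$.

*The regularity of the bumps.* In [3], a weighted norm of the derivatives is estimated, then compared with $|\cdot|_s$ through Section 7.2 and Lemma 7.5 of [2]. We bound $|\cdot|_s$ directly by (2.1) and Bessel's inequality. No characterization of the Sobolev-Laguerre space is needed, and $s$ may be any positive number.

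*The risk.* In [3], the Varshamov-Gilbert bound is combined with a theorem on testing many hypotheses (Theorem 2.6 of Tsybakov (2009)). We need neither: we change the sign of one bump and apply the triangle and Cauchy-Schwarz inequalities.

Each of these devices has appeared before, and our contribution is the short proof obtained by combining them. Averaging over signs is the method of Assouad (1983). Its version with the Cauchy-Schwarz inequality and the Hellinger affinity is used, for instance, by Johannes and Schwarz (2013). Bumps on an exponential density occur in Brenner Miguel (2021), for classes defined by the Mellin transform. Sobolev spaces attached to the Laguerre operator are studied by Bongioanni and Torrea (2009). Closest to our Lemma 4.1 is Lemma 6.1 of Solodky and Volynets (2026), who express the norm of a bump through integer powers of this operator in a deterministic recovery problem.

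### 3.2. Statement of the lower bounds

The suprema below are taken over probability densities.

**Theorem 3.1.** *Let $s>0$ and $D>0$ be real numbers. There exists $c=c(s,D)>0$ such that, for all $n\ge1$ and every estimator $\hat f_n$ built from $X_1,\dots,X_n$,*

$$\sup_{f\in W^s(D)}\mathbb E_f\big[\|\hat f_n-f\|^2\big]\ge c\,n^{-2s/(2s+1)}.$$

It is indicated in [3], without details, that indirect observations can be handled in a similar way. Our argument also extends to them.

**Proposition 3.2.** *Let $s>0$, $D>0$, and let $k\ge1$ be an integer. There exists $c=c(s,D,k)>0$ such that, for all $n\ge1$ and every estimator $\hat f_n$ built from $Y_1,\dots,Y_n$,*

$$\sup_{f\in W^s(D)}\mathbb E_f\big[\|\hat f_n-f\|^2\big]\ge c\,n^{-2s/(2s+2k+1)}.$$

Both proofs only involve densities $f$ with $f(x)\le2e^{-x}$. These satisfy the moment conditions of Section 2 uniformly.

## 4. Proof of Theorem 3.1

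Fix a nonzero $C^\infty$ function $\psi$ on $\mathbb R$, with compact support in $(0,1)$, such that $\int\psi=0$ and $|\psi|\le1$. A small multiple of the derivative of a smooth bump will do. Let $K=\lceil n^{1/(2s+1)}\rceil$ and $0<\delta\le1/10$. For $0\le\ell<K$ and $\boldsymbol\theta=(\theta_0,\dots,\theta_{K-1})\in\{-1,1\}^K$, define on $\mathbb R^+$

$$\psi_\ell(x)=\delta K^{-s}\psi(Kx-\ell),\qquad h_{\boldsymbol\theta}=\sum_{\ell=0}^{K-1}\theta_\ell\psi_\ell,\qquad f_{\boldsymbol\theta}(x)=e^{-x}+h_{\boldsymbol\theta}(x).$$

The $\psi_\ell$'s are supported in the disjoint intervals $I_\ell=(\ell/K,(\ell+1)/K)$. Hence, with $C_p=\|\psi^{(p)}\|_\infty$,

$$\|h_{\boldsymbol\theta}^{(p)}\|_\infty\le C_p\,\delta K^{p-s},\qquad p\ge0.\tag{4.1}$$

The function $h_{\boldsymbol\theta}$ has integral zero and vanishes outside $[0,1]$, and $f_{\boldsymbol\theta}\ge e^{-1}-1/10>1/4$ on $[0,1]$. So $f_{\boldsymbol\theta}$ is a density.

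**Lemma 4.1.** *For $\delta$ small enough, depending only on $s$ and $D$, all the $f_{\boldsymbol\theta}$'s lie in $W^s(D)$.*

**Proof of Lemma 4.1.** Write $h=h_{\boldsymbol\theta}$ and $r=\lceil s\rceil$. As $h$ is smooth with compact support in $(0,1)$, integration by parts and (2.1) give $a_j(\mathcal L^rh)=j^ra_j(h)$. The differential operator $\mathcal L^r$ has order $2r$, and its coefficients are polynomials, hence bounded on $[0,1]$. By (4.1), there is thus a constant $C=C(s)$ such that

$$\|h\|\le C\delta K^{-s},\qquad \|\mathcal L^rh\|\le C\delta K^{2r-s}.$$

Since $e^{-x}=\varphi_0(x)/\sqrt2$, we have $|f_{\boldsymbol\theta}|_s=|h|_s$. The inequality $t^s\le1+t^{2r}$ at $t=j/K^2$, followed by Bessel's inequality, yields

$$|f_{\boldsymbol\theta}|_s^2\le\sum_{j\ge0}\big(K^{2s}+K^{2s-4r}j^{2r}\big)a_j^2(h)\le K^{2s}\|h\|^2+K^{2s-4r}\|\mathcal L^rh\|^2\le2C^2\delta^2 .$$

It suffices to take $2C^2\delta^2\le D$. □

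Fix such a $\delta$, and let $q_{\boldsymbol\theta}=f_{\boldsymbol\theta}^{\otimes n}$ be the density of the sample.

**Lemma 4.2.** *If $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ in exactly one coordinate $\ell$, then $\int\sqrt{q_{\boldsymbol\theta}q_{\boldsymbol\theta'}}\ge1/2$.*

**Proof of Lemma 4.2.** The densities $f_{\boldsymbol\theta}$ and $f_{\boldsymbol\theta'}$ agree outside $I_\ell$ and exceed $1/4$ on $I_\ell$. Therefore $|\sqrt{f_{\boldsymbol\theta}}-\sqrt{f_{\boldsymbol\theta'}}|\le|f_{\boldsymbol\theta}-f_{\boldsymbol\theta'}|=2|\psi_\ell|$. As $\|\psi_\ell\|^2=\delta^2\|\psi\|^2K^{-2s-1}\le1/(4n)$,

$$\int\sqrt{q_{\boldsymbol\theta}q_{\boldsymbol\theta'}}=\Big(1-\tfrac12\big\|\sqrt{f_{\boldsymbol\theta}}-\sqrt{f_{\boldsymbol\theta'}}\big\|^2\Big)^n\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.\qquad\square$$

To conclude, let $\|\cdot\|_{I_\ell}$ be the norm of $\mathbb L^2(I_\ell)$ and set $R_\ell(\boldsymbol\theta)=\mathbb E_{f_{\boldsymbol\theta}}\big[\|\hat f_n-f_{\boldsymbol\theta}\|_{I_\ell}^2\big]$. For $\boldsymbol\theta,\boldsymbol\theta'$ as in Lemma 4.2 and every value of the sample,

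$$2\|\psi_\ell\|\le\|\hat f_n-f_{\boldsymbol\theta}\|_{I_\ell}+\|\hat f_n-f_{\boldsymbol\theta'}\|_{I_\ell}.$$

Multiply by $\sqrt{q_{\boldsymbol\theta}q_{\boldsymbol\theta'}}$ and integrate. Lemma 4.2 on the left and the Cauchy-Schwarz inequality on the right give

$$\|\psi_\ell\|\le\sqrt{R_\ell(\boldsymbol\theta)}+\sqrt{R_\ell(\boldsymbol\theta')},\qquad\text{so that}\qquad R_\ell(\boldsymbol\theta)+R_\ell(\boldsymbol\theta')\ge\tfrac12\|\psi_\ell\|^2 .$$

For each $\ell$, the cube $\{-1,1\}^K$ splits into $2^{K-1}$ such pairs. By Lemma 4.1, and since the $I_\ell$'s are disjoint,

$$\sup_{f\in W^s(D)}\mathbb E_f\big[\|\hat f_n-f\|^2\big]\ge2^{-K}\sum_{\boldsymbol\theta}\sum_{\ell=0}^{K-1}R_\ell(\boldsymbol\theta)\ge\frac14\sum_{\ell=0}^{K-1}\|\psi_\ell\|^2 .\tag{4.2}$$

The right-hand side equals $\delta^2\|\psi\|^2K^{-2s}/4$, and $K\le2n^{1/(2s+1)}$. Theorem 3.1 follows with $c=4^{-s-1}\delta^2\|\psi\|^2$. □

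## 5. Proof of Proposition 3.2

When $X_1$ has density $f$, the density of $Y_1$ is

$$Tf(y)=k\int_y^{+\infty}\Big(1-\frac yx\Big)^{k-1}\frac{f(x)}x\,dx,\qquad y>0 .$$

We keep $\psi$ and the definitions of $h_{\boldsymbol\theta}$ and $f_{\boldsymbol\theta}$, but now take

$$K=\lceil n^{1/(2s+2k+1)}\rceil,\qquad u_\ell(x)=\delta K^{-s-k}\psi(Kx-\ell),\qquad \psi_\ell(x)=\frac{(-x)^k}{k!}\,u_\ell^{(k)}(x).$$

Integrating by parts $k$ times gives $\int\psi_\ell=\int u_\ell=0$ and

$$T\psi_\ell(y)=\frac{(-1)^k}{(k-1)!}\int_y^{+\infty}(x-y)^{k-1}u_\ell^{(k)}(x)\,dx=u_\ell(y).$$

Each $\psi_\ell$ is still smooth and supported in $I_\ell$. By Leibniz's formula, (4.1) holds with constants $C_p$ that now also depend on $k$, so the proof of Lemma 4.1 applies. For $\delta$ small enough, depending only on $(s,D,k)$, we therefore have $|h_{\boldsymbol\theta}|\le1/10$, and the $f_{\boldsymbol\theta}$'s are densities in $W^s(D)$.

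Let $g$ be the image of $e^{-x}$ under $T$. It is positive and nonincreasing. Set $b=g(1)$ and require in addition $\delta\le\min(1,b/2)$. Then $g_{\boldsymbol\theta}:=Tf_{\boldsymbol\theta}=g+\sum_\ell\theta_\ell u_\ell\ge b/2$ on $(0,1]$. If $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ only in coordinate $\ell$,

$$\tfrac12\big\|\sqrt{g_{\boldsymbol\theta}}-\sqrt{g_{\boldsymbol\theta'}}\big\|^2\le\frac{\|u_\ell\|^2}{b}\le\frac{\delta^2}{bn}\le\frac1{2n}.$$

So the conclusion of Lemma 4.2 holds for $q_{\boldsymbol\theta}=g_{\boldsymbol\theta}^{\otimes n}$, and (4.2) follows exactly as before.

Finally, $\ell+t\ge(\ell+1)t$ for $t\in[0,1]$, and $K^{-1}\sum_{\ell=0}^{K-1}((\ell+1)/K)^{2k}\ge1/(2k+1)$. Hence

$$\sum_{\ell=0}^{K-1}\|\psi_\ell\|^2=\frac{\delta^2K^{-2s-1}}{(k!)^2}\sum_{\ell=0}^{K-1}\int_0^1\Big(\frac{\ell+t}K\Big)^{2k}\psi^{(k)}(t)^2dt\ge\frac{\delta^2K^{-2s}}{(2k+1)(k!)^2}\int_0^1t^{2k}\psi^{(k)}(t)^2dt .$$

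The last integral is positive because $\psi$ is not a polynomial on $[0,1]$. The bound $K\le2n^{1/(2s+2k+1)}$ ends the proof. □
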